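# Model-Free Variable Selection With Normal Measurement Errors: Exact Knockoffs for Covariates From a Known Auto-Model

Claude

*Autonomous unpublished manuscript*

This article studies the selection of covariates observed with additive normal errors when no model is assumed for the response. Suppose that the error covariance is known and that the latent covariates follow a known auto-model, that is, a graphical model with bilinear interactions, in which each coordinate is bounded or conditionally normal. Normal, Ising, and mixed models are included. From the surrogates alone we construct knockoffs that are exact for the latent hypotheses. They control the false discovery rate in finite samples for any number of covariates, any interaction strength, and any error variance. If the interaction and error covariance matrices have bounded spectral norms, a threshold rule based on them finds monotone effects of order $\sqrt{\log d/n}$ among $d$ covariates. This order is optimal even for error-free data. The constant is exponential in the error variance, and we prove that it must be. We also exhibit a known covariate law outside the class for which no valid test detects a linear effect of any polynomially small size. Finally, for normal covariates with two replicates and fewer regressors than subjects, we obtain finite sample control without knowing either covariance matrix.

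KEY WORDS: Conditional independence; Deconvolution; Errors-in-variables; False discovery rate; Graphical model; Rejection sampling.

## 1. INTRODUCTION

Exposures and biomarkers are often recorded with error, while the scientific question concerns their true values. This matters for variable selection. When a relevant covariate is measured imprecisely, covariates correlated with it carry part of its signal. They then help to predict the response, and a procedure that ignores the errors tends to select them.

Liang and Li (2009) exhibited this effect in partially linear models and proposed two remedies, a corrected penalized least squares criterion and a penalized orthogonal quantile criterion. Their guarantees are asymptotic, with a fixed number of covariates. They pointed out that the correction for one loss does not carry over to the other, and they left large dimensions for further research. Ma and Li (2010) treated more general parametric and semiparametric models. For sparse linear models in high dimension, Loh and Wainwright (2012), Belloni, Rosenbaum, and Tsybakov (2017), and Datta and Zou (2017) obtained rates of convergence. Belloni, Chernozhukov, and Kaul (2017) and Cui, Guo, Yang, and Zhang (2024) developed asymptotic inference. Giving up regression models appears costly, since under normal errors a nonparametric regression function can be estimated only at a logarithmic rate (Fan and Truong 1993).

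For error-free data, selection does not require a regression model. The knockoff filter of Barber and Candès (2015), in the form of Candès, Fan, Janson, and Lv (2018), controls the false discovery rate (FDR) in finite samples for an arbitrary response when the covariate law is known. Some assumption of this kind is unavoidable (Shah and Peters 2020), and latent conditional independence is not even identified without information on the errors (Sajadi 2026). Ordinary knockoffs of the surrogates, however, address the wrong hypotheses. In Example 1 of Liang and Li (2009), the second latent covariate is irrelevant but its surrogate is not. Knockoffs of the latent covariates would address the right hypotheses, but sampling them seems to require the unobserved values.

Wang et al. (2023) combined knockoffs with error-corrected regression statistics. The closest exact result that we know is the invariance law of Li and Yin (2007), which builds on Carroll and Li (1992). When covariates and errors are both normal, regression calibration preserves dimension reduction subspaces, and it follows readily that Gaussian knockoffs of the calibrated covariates are valid. That argument needs the calibration residual to be independent of the surrogate, so it does not extend to binary, bounded, or mixed covariates.

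We show that exact knockoffs for latent covariates exist well beyond the normal case. With known normal errors, they can be sampled for every known auto-model (Besag 1974) whose coordinates are bounded or conditionally normal. The graph need not be sparse, and the errors need not be small. Under spectral norm bounds, monotone effects are found at the error-free rate. For normal covariates with replicates and moderate dimension, a second procedure dispenses with known covariances. We also prove that smoothness of the covariate law cannot replace its structure.

The construction draws on several earlier ideas. We use the Gaussian auxiliary field of Hubbard (1959) and the splitting of a normal observation into independent parts (Leiner, Duan, Wasserman, and Ramdas 2025). Error-free knockoffs have been sampled through hidden variables (Gimenez, Ghorbani, and Zou 2019) and with rejection steps (Bates, Candès, Janson, and Wang 2021). Our difficulty is that the auxiliary field is itself seen only with noise. We overcome it with a rejection step that returns an exact draw from an exponential family at an unobserved parameter. The algebra of that step is related to the conditional scores of Stefanski and Carroll (1987), the penalty method of Ceperley and Dewing (1999), and the weights of McCaffrey, Lockwood, and Setodji (2013).

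Section 2 presents the knockoffs and their power. Section 3 treats unknown covariance matrices, and Section 4 gives the impossibility results. Section 5 discusses what remains open. Proofs are collected in the Appendix.

## 2. KNOCKOFFS FOR LATENT COVARIATES

We observe independent copies $(\mathbf W_i,Z_i,Y_i)$, $i=1,\dots,n$, from

$$\mathbf W=\mathbf X+\mathbf U,\qquad \mathbf U\sim N(0,\Sigma_{uu})\ \text{ independent of }(\mathbf X,Z,Y).\tag{1}$$

Here $\mathbf X\in\mathbb R^d$ is latent, and $Z$ collects error-free covariates that are not subject to selection. In this section $\Sigma_{uu}$ is known and may be singular. The law of $Y$ given $(\mathbf X,Z)$, called the *response law*, is arbitrary.

Write $\mathbf X_{-j}$ for $\mathbf X$ without $X_j$. The index $j$ is *irrelevant* if $Y$ and $X_j$ are independent given $(\mathbf X_{-j},Z)$. The FDR of a selected set $\widehat S$ is the expected proportion of irrelevant indices in it, with $0/0=0$.

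We assume that $\mathbf X$ given $Z=z$ follows the known auto-model

$$P(d\mathbf x\mid z)\ \propto\ \exp\big(\tfrac12\mathbf x^{\mathrm T}J\mathbf x\big)\prod_{j=1}^d\mu_j(dx_j\mid z),\tag{2}$$

where $J$ is symmetric with zero diagonal. Each coordinate is of one of two types. For a *bounded* coordinate, $\mu_j(\cdot\mid z)$ is any distribution on $[-1,1]$. For a *normal* coordinate, it is $N\{m_j(z),v_j\}$ with $0<v_j\le1$. The bounds of one only fix the scales. We suppress $z$ where possible.

A *sampler* is a randomized map from $(\mathbf W,Z)$ to a pair $(\mathbf T,\widetilde{\mathbf T})\in\mathbb R^d\times\mathbb R^d$, applied independently to each subject. To *swap* $j$ is to exchange $T_j$ and $\widetilde T_j$. A sampler is *exact* if, for every response law, swapping an irrelevant index preserves the law of $(\mathbf T,\widetilde{\mathbf T},Z,Y)$. It is *faithful* if swapping a relevant index always changes that law. The second requirement excludes useless choices such as $\widetilde{\mathbf T}=\mathbf T$.

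### 2.1 The Sampler

Fix positive numbers $\Lambda\ge\|J\|$ and $\sigma^2\ge\|\Sigma_{uu}\|$, where $\|\cdot\|$ is the spectral norm. Put $Q=J+\Lambda I$, which is positive semidefinite, and define

$$M_j(\ell)=\int e^{\ell x-\Lambda x^2/2}\mu_j(dx),\qquad \pi_j(dx\mid\ell)=\frac{e^{\ell x-\Lambda x^2/2}\mu_j(dx)}{M_j(\ell)}.$$

For a normal coordinate, $\pi_j(\cdot\mid\ell)=N\{\kappa_j(\ell+m_j/v_j),\kappa_j\}$ with $\kappa_j=v_j/(1+\Lambda v_j)$. Let

$$s^2=\max\{0,\lambda_{\max}(2\sigma^2Q^2-Q)\},\qquad \tau^2=\max\big\{2\sigma^2,\ \max_{j\text{ normal}}\kappa_j^2s^2\big\}.$$

Since $\|Q\|\le2\Lambda$ and $\kappa_j\le1/\Lambda$, we have $s^2\le8\sigma^2\Lambda^2$ and $\tau^2\le8\sigma^2$. All added normal variables below are independent.

*Step 1.* Draw $\mathbf U^\circ\sim N(0,\sigma^2I-\Sigma_{uu})$ and $\boldsymbol\xi\sim N(0,\sigma^2I)$, and put $\mathbf W^\pm=\mathbf W+\mathbf U^\circ\pm\boldsymbol\xi$. Set

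$$\mathbf T=\mathbf W^++N\{0,(\tau^2-2\sigma^2)I\},\qquad \mathbf F=Q\mathbf W^-+N(0,\ s^2I+Q-2\sigma^2Q^2).$$

*Step 2.* For each bounded coordinate, independently, draw $X_j^*\sim\pi_j(\cdot\mid F_j)$ and accept it with probability $a_j(F_j,X_j^*)$, where

$$a_j(u,x)=\exp\Big\{-\frac{s^2(1+x^2)}2\Big\}\frac{M_j(u)}{M_j(u-s^2x)}.\tag{3}$$

On acceptance set $\widetilde T_j=X_j^*+N(0,\tau^2)$. On rejection set $\widetilde T_j=T_j$.

*Step 3.* For each normal coordinate set

$$\widetilde T_j=\kappa_j(F_j+m_j/v_j)+N(0,\ \kappa_j+\tau^2-\kappa_j^2s^2).$$

After the matrix square roots are computed, each subject requires $O(d^2)$ operations and $O(d)$ univariate integrals and draws. The normalizing constant of (2) is never needed.

Let $\mathbf D=(D_1,\dots,D_d)$ be any function of the $n$ vectors $(\mathbf T_i,\widetilde{\mathbf T}_i,Z_i,Y_i)$ such that swapping $j$ in all of them changes the sign of $D_j$ and nothing else. The knockoff filter at level $\alpha$ selects

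$$\widehat S=\{j:D_j\ge\lambda\},\qquad \lambda=\min\Big\{t:\ \frac{1+\#\{j:D_j\le-t\}}{\#\{j:D_j\ge t\}}\le\alpha\Big\}.\tag{4}$$

Here $t$ ranges over the nonzero $|D_j|$, and nothing is selected if no $t$ qualifies.

**Theorem 1.** Assume (1) and (2), with $\Sigma_{uu}$, $J$, and the $\mu_j$ known.

(1) The sampler in Steps 1–3 is exact and faithful.

(2) The FDR of (4) is at most $\alpha$ for every $n$, $d$, $J$, $\Sigma_{uu}$, and response law.

In practice (2) is an approximation, perhaps fitted to a separate sample. The effect of misspecification has the form found by Barber, Candès, and Samworth (2020) for error-free data.

**Corollary 1.** Assume (1) with $\Sigma_{uu}$ known, and let the true law of $\mathbf X$ given $Z$ be absolutely continuous with respect to a working model (2). Suppose that each true conditional law of $X_j$ given $(\mathbf X_{-j},Z)$ has density between $e^{-\eta}$ and $e^\eta$ relative to its working version. Then, for every $\delta\in(0,1)$,

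$$\mathrm{FDR}\le\alpha\exp\big\{2n\eta^2+\eta\sqrt{8n\log(d/\delta)}\big\}+\delta.$$

### 2.2 Power

Choose a score $\psi(y,z)$ with $|\psi|\le1$, and define

$$f(\mathbf x,z)=E\{\psi(Y,Z)\mid\mathbf X=\mathbf x,Z=z\},\qquad \Delta_j=\big|E\,\mathrm{cov}\{\psi(Y,Z),X_j\mid\mathbf X_{-j},Z\}\big|.$$

The effect size $\Delta_j$ is the conditional covariance measure of Shah and Peters (2020), evaluated at the true covariates. Call $j$ *regular* if it is a normal coordinate, or if $f$ is monotone in $x_j$ in a direction that does not depend on $(\mathbf x_{-j},z)$.

Split the sample in half, and let $A_j$ and $B_j$ be the averages of $\psi(Y,Z)(T_j-\widetilde T_j)$ over the two halves. Take $D_j=\mathrm{sgn}(A_j)B_j$. Theorem 1 applies to the second half conditionally on the first, so this choice controls the FDR.

**Theorem 2.** Assume the conditions of Theorem 1, and let $n\ge2$ and $0<\delta<1$. With a universal constant $C_0$, put

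$$t_n=C_0(1+\sigma)\sqrt{\frac{\log(2d/\delta)}n},\qquad K=\exp\big(16\sigma^2\Lambda^2+5\Lambda+4\sqrt\Lambda\big).$$

Let $\mathcal S$ be the set of regular indices with $\Delta_j>3Kt_n$. With probability at least $1-\delta$, both of the following hold.

(1) The set $\{j:|B_j|>t_n\}$ contains $\mathcal S$ and no irrelevant index.

(2) If $|\mathcal S|\ge1/\alpha$, the set (4) contains $\mathcal S$.

The constant $K$ does not involve $d$, the graph, or the number of relevant covariates. If all relevant indices belong to $\mathcal S$, Part (1) gives exact recovery.

*Remark 1.* Consider the partially linear model $Y=\mathbf X^{\mathrm T}\boldsymbol\beta+\nu(Z)+\varepsilon$, with $\varepsilon$ independent of $\mathbf X$ given $Z$, and take $\psi=\tanh(y)$. Every index is regular, and

$$\Delta_j\ge|\beta_j|e^{-4|\beta_j|}E\{\psi'(Y)\,\mathrm{var}(X_j\mid\mathbf X_{-j},Z)\}.$$

For bounded coordinates this follows from $\psi'(y+u)\ge e^{-2|u|}\psi'(y)$, and for normal coordinates from Stein's identity. If the last expectation stays away from zero and $\sigma$ and $\Lambda$ are bounded, coefficients of order $\sqrt{\log d/n}$ are found. No sparsity of $\boldsymbol\beta$, smoothness of $\nu$, or moment of $\varepsilon$ is used.

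*Remark 2.* The order $\sqrt{\log d/n}$ cannot be improved, even if $\mathbf X$ is observed. Let $\mathbf X$ be uniform on $\{-1,1\}^d$, let $\alpha\le1/4$, and put $k=\lceil1/\alpha\rceil$. Take $Y=\pm1$ with $E(Y\mid\mathbf X)=\Delta\sum_{j\in S}X_j$, where $k\Delta\le1$ and $S$ is one of $\lfloor d/k\rfloor$ disjoint blocks of size $k$. Suppose that a rule has FDR at most $\alpha$ and contains $S$ with probability at least $3/4$. With probability at least $1/4$ it then contains $S$ and has at most $2k$ elements, so $S$ can be identified with probability at least $1/8$. The Kullback–Leibler divergence from a pure noise response is at most $nk\Delta^2$. Fano's inequality therefore gives $nk\Delta^2+\log2\ge\frac18\log\lfloor d/k\rfloor$.

## 3. UNKNOWN COVARIANCE MATRICES

Liang and Li (2009) used replicates to estimate $\Sigma_{uu}$. For normal covariates, replicates yield finite sample guarantees with both covariance matrices unknown, and again with an arbitrary response law. Suppose that

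$$\mathbf W^{(r)}=\mathbf X+\mathbf U^{(r)}\quad(r=1,2),\qquad \mathbf X\mid Z\sim N\{\mathbf m(Z),\Sigma_{xx}\}.\tag{5}$$

The errors are $N(0,\Sigma_{uu})$, independent of each other and of $(\mathbf X,Z,Y)$, and $\Sigma_{xx}$ is positive definite. The components of $\mathbf m$ lie in a known finite-dimensional space of functions, such as a spline space. Let $k$ be the rank of its design matrix.

Replace every data column by its residual from that design matrix. Let $\rho_j$ be the smallest canonical correlation between the $d$ columns of $\mathbf W^{(1)}$ and the $d$ columns of $\{\mathbf W^{(2)}_{-j},\psi(Y,Z)\}$, with $\rho_j=0$ if the latter are linearly dependent. Like the orthogonal regression criterion, $\rho_j^2$ is a smallest generalized eigenvalue. Let $p_j$ be the two-sided tail probability of the $t$ distribution with $n-k-d$ degrees of freedom at

$$\sqrt{n-k-d}\;\rho_j\big/\sqrt{1-\rho_j^2}.$$

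This is a subvector statistic of the kind studied by Anderson and Rubin (1949) and Guggenberger, Kleibergen, Mavroeidis, and Chen (2012). We use it in reverse, with the response among the instruments, which is why the response needs no model.

**Theorem 3.** Assume (5) and $n>k+d$, with $\Sigma_{xx}$ and $\Sigma_{uu}$ unknown.

(1) For every response law and every irrelevant $j$, $P(p_j\le u)\le u$ for $0\le u\le1$. Hence the procedure of Benjamini and Yekutieli (2001) at level $\alpha$ has FDR at most $\alpha$.

(2) Suppose also that $k+d\le\sqrt n$ and that $\|\Sigma_{xx}\|$, $\|\Sigma_{xx}^{-1}\|$, and $\|\Sigma_{uu}\|$ are bounded. For a constant $C$ depending only on these bounds, the procedure selects every $j$ with $\Delta_j\ge C\sqrt{\log n/n}$, with probability tending to one.

## 4. LIMITS OF MODEL-FREE SELECTION

One might hope that Theorem 1 extends to every known smooth covariate law, or that the exponential constant in Theorem 2 is an artifact. Two examples show otherwise. Both have $d=2$ and no $Z$. The covariate $X_1=\pm1$ is observed exactly, and $W_2=X_2+N(0,\sigma^2)$. The alternative is a binary response $Y=\pm1$ with

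$$E(Y\mid\mathbf X)=b_nX_1.\tag{6}$$

A test is *valid* if it has level $\alpha$ under every response law for which $X_1$ is irrelevant.

*Example 1.* Let $X_2\sim N(0,1)$, and let $E(X_1\mid X_2=x)$ equal

$$m(x)=\sum_{k\ge1}e^{-8^k}\cos(8^kx).$$

This function is real analytic and smaller than $10^{-3}$ in absolute value, so the covariates are nearly independent.

*Example 2.* Take (2) with $J_{12}=1$, $\mu_1$ uniform on $\{-1,1\}$, and $\mu_2$ uniform on $[-1,1]$.

**Theorem 4.**

(1) Consider (1) without $Z$, with an arbitrary known law of $\mathbf X$. There is an exact sampler for which swapping $j$ changes the law of $(\mathbf T,\widetilde{\mathbf T},Y)$ under some response law if and only if some bounded $h$ satisfies

$$E\{h(\mathbf W)\mid\mathbf X_{-j}\}=0,\qquad E\{h(\mathbf W)\mid\mathbf X\}\not\equiv0.\tag{7}$$

(2) In Example 1, for every $\sigma>0$, (7) has no solution for $j=1$. Moreover, there is a constant $C_\sigma$ such that every valid test has power at most $\alpha+o(1)$ against (6) whenever $0\le b_n\le\exp(-C_\sigma\sqrt{\log n})$. This includes $b_n=n^{-\epsilon}$ for every $\epsilon>0$.

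(3) In Example 2 with $\sigma\ge1$, and for fixed $b>0$, every valid test has power at most $\alpha+3be^{-\sigma^2/4}+o(1)$ against (6) with $b_n=b/\sqrt n$.

Part (3) shows that measurement error multiplies the sample size needed for small effects by a factor of order at least $e^{\sigma^2/2}$. Thus $\log K$ in Theorem 2 has the right order in $\sigma^2$.

## 5. DISCUSSION

With known normal errors and a known auto-model, selecting latent covariates can be much easier than estimating their regression function. Error control needs no response model, and monotone effects are found at the error-free rate. Theorem 4 shows that the exact form of the covariate law can decide whether the attainable rate is parametric or slower than every power of $n$.

Several restrictions remain. Normality of the errors is used throughout, so general elliptical errors, as allowed by Liang and Li (2009), are not covered. When $d>n$, we need the covariate law to be known or accurately approximated. Faithfulness covers all alternatives, but the rate in Theorem 2 covers only regular indices. Finally, our constants are not optimized, and we report no numerical study. The added noise and the rejection step may cost considerable power when errors and interactions are both large.

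## APPENDIX: TECHNICAL DETAILS

We use the following published fact, which is the leave-one-out argument behind Theorem 1 of Barber, Candès, and Samworth (2020). Suppose that, for some $\epsilon\ge0$ and each irrelevant $j$, a random variable $R_j$ satisfies

$$P(D_j>0,\ R_j\le\epsilon\mid|D_j|,\mathbf D_{-j})\le e^\epsilon P(D_j<0\mid|D_j|,\mathbf D_{-j}).\tag{A.1}$$

Then the FDR of (4) is at most $\alpha e^\epsilon+P(\max_jR_j>\epsilon)$, the maximum being over irrelevant $j$. The case $R_j=\epsilon=0$ is the usual knockoff guarantee.

**Lemma A.1.** For a bounded coordinate, $e^{-2s^2}\le a_j\le1$. If $F_j\sim N(\ell,s^2)$, then in Step 2

$$P(\text{accept},\ X_j^*\in dx)=\omega_j(\ell)\,\pi_j(dx\mid\ell),\qquad e^{-2s^2}\le\omega_j(\ell)\le1.$$

*Proof.* The case $s=0$ is trivial. The derivative of $\log M_j$ is a mean under $\pi_j$, so it lies in $[-1,1]$. Hence

$$-s^2(1+|x|)^2/2\le\log a_j(u,x)\le-s^2(1-|x|)^2/2,$$

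which gives the first claim. Let $\varphi_s$ be the $N(0,s^2)$ density. Relative to $e^{-\Lambda x^2/2}\mu_j(dx)$, the probability in question has density

$$e^{-s^2(1+x^2)/2}\int\frac{\varphi_s(u-\ell)\,e^{ux}}{M_j(u-s^2x)}\,du.$$

Substitute $u=w+s^2x$ and use

$$\varphi_s(w+s^2x-\ell)\,e^{(w+s^2x)x}=\varphi_s(w-\ell)\,e^{\ell x+s^2x^2/2}.$$

The density becomes $e^{\ell x}e^{-s^2/2}\int\varphi_s(w-\ell)M_j(w)^{-1}dw$, which is $e^{\ell x}$ times a factor free of $x$. The total mass $\omega_j(\ell)$ is an average of $a_j$, so it obeys the same bounds. ∎

### A.1 Proof of Theorem 1

We work conditionally on $Z$.

*Representation.* The vectors $\mathbf W^+-\mathbf X$ and $\mathbf W^--\mathbf X$ are independent $N(0,2\sigma^2I)$ and independent of $(\mathbf X,Y)$. Thus $\mathbf T-\mathbf X$ and $\mathbf F-Q\mathbf X$ are independent, with covariances $\tau^2I$ and $Q+s^2I$. Without changing the law of $(\mathbf X,Y,\mathbf T,\mathbf F)$, we may write

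$$\mathbf T=\mathbf X+\tau\boldsymbol\zeta,\qquad \mathbf F=\mathbf L+s\boldsymbol\zeta',\qquad \mathbf L=Q\mathbf X+Q^{1/2}\boldsymbol\zeta'',\tag{A.2}$$

where $\boldsymbol\zeta,\boldsymbol\zeta',\boldsymbol\zeta''$ are standard normal vectors, independent of each other and of $(\mathbf X,Y)$. The field $\mathbf L$ is not available to the sampler and is used only in the proof.

Put $\mathbf G=Q^{1/2}\mathbf X+\boldsymbol\zeta''$, so that $\mathbf L=Q^{1/2}\mathbf G$. By Bayes' formula, the law of $\mathbf X$ given $\mathbf G$ is proportional to

$$\exp\big(\tfrac12\mathbf x^{\mathrm T}J\mathbf x+\mathbf L^{\mathrm T}\mathbf x-\tfrac12\mathbf x^{\mathrm T}Q\mathbf x\big)\prod_j\mu_j(dx_j)=\prod_je^{L_jx_j-\Lambda x_j^2/2}\mu_j(dx_j).$$

Hence, given $\mathbf L$, the $2d$ variables $X_j\sim\pi_j(\cdot\mid L_j)$ and $F_j\sim N(L_j,s^2)$ are independent. The triples $(X_j,T_j,\widetilde T_j)$ are therefore independent over $j$ given $\mathbf L$.

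By Lemma A.1, a bounded coordinate behaves as follows given $\mathbf L$. Acceptance has probability $\omega_j(L_j)$, independently of $(\mathbf X,Y,\mathbf T)$. On acceptance, $\widetilde T_j=X_j^*+N(0,\tau^2)$, where $X_j^*$ is an independent draw from $\pi_j(\cdot\mid L_j)$.

For a normal coordinate, $\widetilde T_j$ given $\mathbf L$ is normal with mean $\kappa_j(L_j+m_j/v_j)$ and variance $\kappa_j+\tau^2$. It therefore has the same representation, with $\omega_j=1$.

*Exactness.* Given $\mathbf L$, the variables $T_j$ and $\widetilde T_j$ are independent and identically distributed on acceptance, and equal on rejection. The pair is thus exchangeable, and it is independent of the other triples. It follows that

$$\text{the law of }(\mathbf T,\widetilde{\mathbf T})\text{ given }(\mathbf X_{-j},Z)\text{ is invariant under swapping }j.\tag{A.3}$$

The response is independent of $(\mathbf T,\widetilde{\mathbf T})$ given $(\mathbf X,Z)$. If $j$ is irrelevant, it is also independent of $(\mathbf T,\widetilde{\mathbf T})$ given $(\mathbf X_{-j},Z)$, and (A.3) gives exactness. Swapping $j$ in all subjects then shows that (A.1) holds with $R_j=\epsilon=0$. This proves Part (2).

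*Faithfulness.* Suppose that swapping $j$ preserves the law of $(\mathbf T,\widetilde{\mathbf T},Z,Y)$. Take a bounded $\psi(Y)$ with conditional mean $f(\mathbf X)$. Let $\Pi$ be the law of $(\mathbf X_{-j},X_j,X_j^*)$ restricted to acceptance at $j$, that is,

$$\Pi=E\Big\{\omega_j(L_j)\,\pi_j(dx_j\mid L_j)\,\pi_j(dx_j^*\mid L_j)\prod_{k\ne j}\pi_k(dx_k\mid L_k)\Big\}.$$

This measure is symmetric in $(x_j,x_j^*)$ and has the same null sets as the corresponding product of the $\mu_k$. For all $\mathbf u,t,t'$, invariance gives

$$E\Big[\psi(Y)e^{i\mathbf u^{\mathrm T}\mathbf T_{-j}}\big\{e^{itT_j+it'\widetilde T_j}-e^{it'T_j+it\widetilde T_j}\big\}\Big]=0.$$

Rejections contribute nothing. Dividing by the characteristic function of the added normal noise shows that the signed measure

$$\{f(x_j,\mathbf x_{-j})-f(x_j^*,\mathbf x_{-j})\}\,\Pi$$

has zero Fourier transform. Thus $f$ is almost surely free of $x_j$. Letting $\psi$ range over a countable determining class shows that $j$ is irrelevant. ∎

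*Proof of Corollary 1.* Let $j$ be irrelevant. Given $(\mathbf X_{-j},Z,Y)$, the law of $(\mathbf T,\widetilde{\mathbf T})$ is a mixture over $X_j$. It therefore has a density $r\in[e^{-\eta},e^\eta]$ relative to the symmetric law in (A.3).

Let $R_j$ be the sum over subjects of $\log r$ at the observed pair minus $\log r$ at the swapped pair. A change of measure gives (A.1) for every $\epsilon\ge0$. Each summand lies in $[-2\eta,2\eta]$. Given its absolute value $u$, it has mean $u\tanh(u/2)\le2\eta^2$. By Hoeffding's inequality,

$$P\big\{R_j>2n\eta^2+\eta\sqrt{8n\log(d/\delta)}\big\}\le\delta/d.$$

A union bound completes the proof. ∎

### A.2 Proof of Theorem 2

Let $\theta_j=E\{\psi(Y,Z)(T_j-\widetilde T_j)\}$. By exactness, $\theta_j=0$ for irrelevant $j$. We first show that

$$|\theta_j|\ge\Delta_j/K\quad\text{for regular }j.\tag{A.4}$$

For a normal coordinate, $E(X_j\mid\mathbf X_{-j},Z)=m_j+v_j(J\mathbf X)_j$. Step 3 then gives

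$$E(T_j-\widetilde T_j\mid\mathbf X,Z,Y)=X_j-\kappa_j\{(Q\mathbf X)_j+m_j/v_j\}=\frac{X_j-E(X_j\mid\mathbf X_{-j},Z)}{1+\Lambda v_j}.$$

Hence $|\theta_j|\ge\Delta_j/(1+\Lambda)$, which implies (A.4).

For a bounded coordinate, we may suppose that $f$ is nondecreasing in $x_j$. For a distribution $\pi$ on $[-1,1]$, put

$$\mathcal C(\pi)=\frac12\iint\{f(x,\mathbf X_{-j},Z)-f(x',\mathbf X_{-j},Z)\}(x-x')\,\pi(dx)\pi(dx').$$

The integrand is nonnegative. Let $\pi^0(dx)\propto e^{(J\mathbf X)_jx}\mu_j(dx)$ be the law of $X_j$ given $(\mathbf X_{-j},Z)$. By definition and by the representation in Section A.1,

$$\Delta_j=E\,\mathcal C(\pi^0),\qquad \theta_j=E\big[\omega_j(L_j)\,\mathcal C\{\pi_j(\cdot\mid L_j)\}\big].$$

Since $Q_{jj}=\Lambda$, (A.2) gives $L_j-(J\mathbf X)_j=\Lambda X_j+\sqrt\Lambda\,\xi$, with $\xi$ standard normal and independent of $(\mathbf X,Z)$. The log density of $\pi_j(\cdot\mid L_j)$ relative to $\pi^0$ therefore oscillates by at most $5\Lambda/2+2\sqrt\Lambda|\xi|$ on $[-1,1]$. Consequently,

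$$\mathcal C\{\pi_j(\cdot\mid L_j)\}\ge\exp(-5\Lambda-4\sqrt\Lambda|\xi|)\,\mathcal C(\pi^0).$$

Now use $\omega_j\ge e^{-2s^2}\ge e^{-16\sigma^2\Lambda^2}$ and Jensen's inequality $Ee^{-4\sqrt\Lambda|\xi|}\ge e^{-4\sqrt\Lambda}$. This proves (A.4).

For a bounded coordinate, $|T_j-\widetilde T_j|$ is at most $2$ plus the absolute value of a $N(0,2\tau^2)$ variable. For a normal coordinate, $T_j-\widetilde T_j\sim N(0,2\kappa_j+2\tau^2)$. The summands of $A_j$ and $B_j$ thus have sub-Gaussian norm at most a universal multiple of $1+\sigma$. For a suitable $C_0$, with probability at least $1-\delta$,

$$|A_j-\theta_j|\le t_n\quad\text{and}\quad|B_j-\theta_j|\le t_n\quad\text{for all }j.$$

Part (1) follows from this event and (A.4).

On the same event, $D_j>2t_n$ for $j\in\mathcal S$. If $D_j<0$, then $A_j$ and $B_j$ differ in sign, so $|\theta_j|\le t_n$ and $D_j\ge-2t_n$. At $t=\min_{j\in\mathcal S}D_j$, the ratio in (4) is therefore at most $1/|\mathcal S|\le\alpha$. This proves Part (2). ∎

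### A.3 Proof of Theorem 3

Taking residuals removes $\mathbf m(Z)$, so we may assume that $\mathbf m=0$. Then $\mathbf X$ is independent of $Z$.

*Part (1).* Put $e=(\Sigma_{xx}^{-1}\mathbf W^{(1)})_j$, and let $\mathbf O$ be the residual from the population regression of $\mathbf W^{(1)}_{-j}$ on $e$. Since $(\Sigma_{xx}^{-1})_{jj}>0$, the pair $(e,\mathbf O)$ is an invertible linear function of $\mathbf W^{(1)}$.

The variable $e$ is jointly normal and uncorrelated with $(\mathbf O,\mathbf X_{-j},\mathbf U^{(2)})$. If $j$ is irrelevant, $e$ is therefore independent of $(\mathbf O,\mathbf X_{-j},\mathbf U^{(2)},Z,Y)$. Condition on the latter variables for all subjects, and work in the residual space of dimension $n-k$.

Let $\mathcal A$ be spanned by the columns of $(\mathbf W^{(2)}_{-j},\psi)$, and $\mathcal B$ by those of $\mathbf O$. We may assume that $\dim\mathcal A=d$, and $\dim\mathcal B=d-1$ almost surely. Choose a unit vector $\mathbf a\in\mathcal A\cap\mathcal B^\perp$. The projection $\mathbf e^\perp$ of the column of $e$'s on $\mathcal B^\perp$ is spherical normal in dimension $n-k-d+1$.

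Now $\rho_j$ is the smallest length of the projection of a unit vector of $\mathcal A$ on $\mathcal B\oplus\mathrm{span}(\mathbf e^\perp)$. Hence

$$\rho_j\le|\mathbf a^{\mathrm T}\mathbf e^\perp|/\|\mathbf e^\perp\|.$$

The increasing transformation used in Section 3 maps the right side to the absolute value of a $t$ variable with $n-k-d$ degrees of freedom. Thus $p_j$ is valid. The Benjamini–Yekutieli procedure controls the FDR for valid $p$ values under arbitrary dependence.

*Part (2).* Put $\mathbf b=\Sigma_{xx}^{-1}E(\mathbf X\psi)$. Then $\|\mathbf b\|=O(1)$ and $|b_j|=(\Sigma_{xx}^{-1})_{jj}\Delta_j$.

Let $W_1$, $W_2$, and $\boldsymbol\psi$ be the data arrays before taking residuals, and let $P$ project on the design matrix of $Z$. Define

$$\widehat\Sigma=n^{-1}W_1^{\mathrm T}(I-P)W_2,\qquad \widehat{\boldsymbol\gamma}=n^{-1}W_1^{\mathrm T}(I-P)\boldsymbol\psi,\qquad \widehat{\mathbf b}=\widehat\Sigma^{-1}\widehat{\boldsymbol\gamma}.$$

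Write $\boldsymbol\psi=\bar{\boldsymbol\psi}+\boldsymbol\psi^\circ$, where $\bar{\boldsymbol\psi}$ is the conditional mean given the $Z_i$. Put $\epsilon_n^2=(d+k+\log n)/n=O(n^{-1/2})$. All bounds below hold with probability tending to one.

Standard sub-Gaussian bounds show that $PW_1$, $PW_2$, and $P\boldsymbol\psi^\circ$ have norm $O(\sqrt n\epsilon_n)$. Hence, up to a vector of norm $O(\epsilon_n^2)$,

$$\widehat{\boldsymbol\gamma}-\widehat\Sigma\mathbf b=n^{-1}W_1^{\mathrm T}(\boldsymbol\psi^\circ-W_2\mathbf b)+n^{-1}W_1^{\mathrm T}(I-P)\bar{\boldsymbol\psi}.$$

The first term averages independent centered vectors with uniformly subexponential marginals. The second is centered normal given the $Z_i$, with covariance $O(1/n)$. Bernstein's inequality and a net argument yield

$$\|\widehat\Sigma-\Sigma_{xx}\|+\|\widehat{\boldsymbol\gamma}-\widehat\Sigma\mathbf b\|=O(\epsilon_n),\qquad \|\Sigma_{xx}^{-1}(\widehat{\boldsymbol\gamma}-\widehat\Sigma\mathbf b)\|_\infty=O(\sqrt{\log n/n}).$$

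Replacing $\Sigma_{xx}^{-1}$ by $\widehat\Sigma^{-1}$ costs $O(\epsilon_n^2)$, so $\|\widehat{\mathbf b}-\mathbf b\|_\infty=O(\sqrt{\log n/n})$.

The cross-covariance matrix defining $\rho_j$ is $\widehat\Sigma E_j$, where $E_j$ is the identity with its $j$th column replaced by $\widehat{\mathbf b}$. Direct inversion gives $\|E_j^{-1}\|\le1+(1+\|\widehat{\mathbf b}\|)/|\widehat b_j|$. Both sets of columns have spectral norm $O(\sqrt n)$. Hence $\rho_j\ge c|\widehat b_j|$ for all $j$, with a constant $c>0$.

If $\Delta_j\ge C\sqrt{\log n/n}$ with $C$ large, it follows that $p_j\le n^{-2}$. For large $n$ this is below the smallest Benjamini–Yekutieli threshold, $\alpha/(d\sum_{i\le d}i^{-1})$. ∎

### A.4 Proof of Theorem 4

*Part (1).* Exactness is equivalent to (A.3) for all $j$. Sufficiency was shown in Section A.1, and necessity follows by taking $Y$ to be a one-to-one measurable function of $\mathbf X_{-j}$.

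Given an exact sampler and a Borel set $B$, let $h(\mathbf W)$ be the conditional probability that $(\mathbf T,\widetilde{\mathbf T})\in B$, minus the same probability after swapping $j$. Then $E(h\mid\mathbf X_{-j})=0$. If (7) has no solution, $E(h\mid\mathbf X)=0$ for every $B$, and swapping $j$ preserves the joint law with every response.

Conversely, suppose that $h$ satisfies (7), and rescale it so that $|h|\le1$. Draw $T_j=\pm1$ with conditional mean $h(\mathbf W)$, put $\widetilde T_j=-T_j$, and set all other coordinates to zero. This sampler satisfies (A.3). Swapping $j$ changes the joint law with $Y=E(h\mid\mathbf X)$, because $E(T_jY)>0$.

*Part (2).* For bounded $h$, the functions $g_\pm(x)=Eh(\pm1,x+\sigma\xi)$, with $\xi$ standard normal, extend to entire functions. The first condition in (7) reads

$$m(g_+-g_-)=-(g_++g_-).$$

Either $g_+=g_-=0$, or $m$ extends to a meromorphic function on the plane. But $2m(x)=\Gamma(e^{ix})+\Gamma(e^{-ix})$, where $\Gamma(z)=\sum_k(z/e)^{8^k}$. By Hadamard's gap theorem, the circle $|z|=e$ is a natural boundary of $\Gamma$. Since $\Gamma(e^{-ix})$ is analytic near the line $\mathrm{Im}\,x=-1$, that line is a natural boundary of $m$. Thus (7) has no solution.

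For the power bound, put $\lambda_k=8^k$, $c_k=e^{-\lambda_k}$, and $v=\sigma^2/(1+\sigma^2)$. Let $k$ be the first index with $\lambda_k^2\ge16v^{-1}\log n$. Define

$$r(x)=1-\Big(\sum_{i<k}c_i\cos\lambda_ix\Big)^2-\frac12\sum_{i\ge k}c_i^2,\qquad g(x)=\frac2{c_k}\,r(x)\cos\lambda_kx.$$

If $b_n\le c_k/4$, then $E(Y\mid\mathbf X)=b_n\{m(X_2)+g(X_2)\}$ defines a binary response for which $X_1$ is irrelevant. Let $\varphi$ be the standard normal density. The joint densities of $(X_1,X_2,Y)$ under this law and under (6) differ by

$$\tfrac14\,y\,b_n\,\varphi(x)\big[g(x)+x_1\{m(x)^2+m(x)g(x)-1\}\big].$$

The frequencies of $r$ are at most $\lambda_k/4$, so those of $g$ lie between $3\lambda_k/4$ and $5\lambda_k/4$. Apart from terms of frequency at least $\lambda_k/2$, we have $mg=r$ and $m^2-1=-r$. The bracket is therefore a cosine series with frequencies at least $\lambda_k/2$, and its coefficients have absolute sum $O(1/c_k)$.

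Given $W_2$, the variable $X_2$ is normal with variance $v$, so $|E(e^{i\lambda X_2}\mid W_2)|=e^{-v\lambda^2/2}$. The two laws of one observation $(\mathbf W,Y)$ thus differ in total variation by $O(e^{-v\lambda_k^2/8})=O(n^{-2})$. The laws of the sample differ by $O(1/n)$.

Finally, $\lambda_k\le32\sqrt{v^{-1}\log n}$ for large $n$. The claim follows with $C_\sigma=33/\sqrt v$.

*Part (3).* Put $V=W_2+\sigma^2X_1$. The density of $X_2$ given $\mathbf W$ is proportional to $\exp\{(xV-x^2/2)/\sigma^2\}$ on $[-1,1]$, so it depends on $\mathbf W$ only through $V$. The density of $V$ at $u$, given $X_2=x$, is

$$e^{-\sigma^2/2}\,\varphi_\sigma(u-x)\cosh(u)/\cosh(x).$$

By uniqueness of Laplace transforms, a square integrable function of $V$ with zero mean given $X_2$ vanishes. Hence the functions $E\{g(X_2)\mid\mathbf W\}$, with $g$ bounded, are dense among the square integrable functions of $V$.

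Since $|X_2|\le1$ and $\sigma\ge1$,

$$E(X_1-\mathrm{sgn}\,V)^2\le4P(\sigma\xi\ge\sigma^2-1)\le4e^{1-\sigma^2/2}.$$

We can therefore choose a bounded $g$, not depending on $n$, with

$$E[X_1-E\{g(X_2)\mid\mathbf W\}]^2\le12e^{-\sigma^2/2}.$$

For large $n$, $E(Y\mid\mathbf X)=b_ng(X_2)$ defines a binary response for which $X_1$ is irrelevant. The law of $\mathbf W$ is the same under this response law and under (6). The Kullback–Leibler divergence between laws on $\{-1,1\}$ with means $u$ and $u'$ is at most $(u-u')^2/(1-u'^2)$. The divergence between the two samples is thus at most $12b^2e^{-\sigma^2/2}\{1+o(1)\}$. Pinsker's inequality bounds their total variation distance by $3be^{-\sigma^2/4}+o(1)$. ∎
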